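# The Cost of Ranking at the Top When Magnitudes Are Approximately Preserved

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to order the top of a list from noisy ratings. We assume that some function of norm at most $B$ in a kernel space reproduces the preferences involving a top item, up to a factor $D$ and an additive slack $\eta$. The distribution of the items is arbitrary. We show that a one-pass algorithm then orders the top of a list of $n$ items, up to rating differences $O(\eta+\epsilon)$ and with probability $1-\delta$, using time and sample size $(2B/\epsilon)^{O(\sqrt D\log(2nD/\delta))}$. For statistical query algorithms, the factor $\log n$ in the exponent is necessary for every fixed $D>1$. For $D\ge72$, $n\ge D^3$ and constant $\delta$, the whole exponent is optimal within a factor $O(\log D)$. We also show that no regularized convex formulation with polynomially bounded trade-off parameter and Lipschitz constant always separates the top by an inverse-polynomial margin. This answers a precise version of a question of Cortes, Mohri and Rastogi in the negative. Finally, statistical query algorithms limited to $R$ rounds need an exponent of order $n^{1/(2R+2)}$, even for $D=5/4$.

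## 1 Motivation

Cortes et al. (2007) identified two weaknesses of ranking by pairwise classification. It ignores the magnitude of preferences, and it does not single out the top of the list, which is the part that users read. They addressed the first with their algorithm MPRank. For the second, they observed that weighting the important examples is not enough, and asked for a good formulation as a convex problem with a unique minimum.

This paper shows that the two issues are linked: how well magnitudes can be preserved governs the computational cost of ranking the top.

We take a method to be good at the top if it succeeds whenever some hypothesis $h$ is good at the top. Specifically, $h$ should reproduce each expected preference that involves a top item, up to a factor $D$, the *distortion*, and an additive slack. Lower items may be misranked among themselves, and their errors may grow in proportion to their distance from the top. Let $B$ bound the norm of $h$ and let $n$ be the length of the list. For fixed accuracy and confidence, we obtain the following exponents of $B$.

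| Method | Exponent | Conditions |
|---|---|---|
| Algorithm of Section 2 | $O(\sqrt D\log(2nD))$ | any distribution, any $D\ge1$ |
| Any statistical query algorithm | $\Omega(\sqrt D\log n/\log D)$ | $D\ge72$, $n\ge D^3$ |
| Any statistical query algorithm | $\Omega_D(\log n)$ | any $D>1$, large $n$ |
| Statistical queries in $R$ rounds | $\Omega(n^{1/(2R+2)})$ | $D=5/4$, $n\ge25^{2R+2}$, accuracy of order $1/n$ |

Thus bounded distortion gives a quasi-polynomial algorithm. If $h$ is only known to put the top items first, the exponent is at least a power of $n$, as the second row shows with $D=n^{1/3}$. The second and third rows extend to regularized convex formulations over arbitrary kernels. The last row says that reweighting once, or a bounded number of times, cannot match a fully adaptive method.

Several convex costs emphasize the top (Rudin, 2009; Agarwal, 2011; Boyd et al., 2012). Their generalization bounds are in terms of the empirical loss attained, which need not be small when ratings are noisy. Calauzènes et al. (2012) ruled out calibrated convex scoring losses for certain top-heavy measures. The obstruction here is different, since sorting by expected rating is optimal and the square loss is calibrated.

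Known positive results require more from $h$ or take longer. Polynomial time is possible if the expected rating is everywhere a monotone Lipschitz function of $h$ (Kalai & Sastry, 2009). Kernel approximation of a transfer function (Shalev-Shwartz et al., 2011) needs no such assumption, but its cost is exponential in $B/\epsilon$ at resolution $\epsilon$. Amortila et al. (2024) handle uniformly bounded errors, essentially the case $D=1$, with an estimator that is not known to be tractable. Liu et al. (2025) allow errors of $\rho$ times the distance to the best rating. They work with $d$-dimensional bandits and need $\rho=O(1/\sqrt d)$. For i.i.d. data, Theorem 1(b) covers every $\rho<1$, with no dependence on the dimension. Statistical query lower bounds for Massart noise (Chen et al., 2020) concern a model in which only signs are constrained.

Our tools have known sources. The update rule is the defensive forecasting algorithm of Vovk et al. (2005), which Dwork et al. (2024) used with kernels to obtain multicalibration (Hébert-Johnson et al., 2018). Diakonikolas et al. (2020) used Chebyshev polynomials to certify that a halfspace is suboptimal, under assumptions on the distribution. Hiding a moment-matched distribution in a random subspace follows Diakonikolas et al. (2017). Masking one secret by another to force adaptivity goes back to Kasiviswanathan et al. (2011). The contributions here are the distribution-free analysis at the top, the nearly matching construction, and the lower bound for every number of rounds.

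Section 2 gives the model and the algorithm. Section 3 proves the guarantees, and Section 4 the lower bounds.

## 2 Algorithm

Let $(x_1,y_1),\dots,(x_m,y_m)$ be drawn i.i.d. from a distribution $P$ on $X\times[0,1]$, and let $f(x)=\mathrm E[y\mid x]$ be the expected rating. Let $K$ be a kernel with $K(x,x)\le1$ and separable reproducing Hilbert space $H$, so that $|h(x)|\le\|h\|$ for $h\in H$.

We write $u\vee\tau=\max(u,\tau)$ and $u_+=u\vee0$. In an identity, $\pm\eta$ stands for a term of absolute value at most $\eta$. Conditions stated for all items are needed only on a set of probability one.

### 2.1 Preservation of magnitudes

**Definition 1.** *Let $D\ge1$ and $\eta\ge0$. An item $x_0$ is a $(D,\eta)$-anchor of $h$ if for every item $x$ there is $a\in[1/D,1]$ such that*
$$f(x_0)-f(x)=a\,\big(h(x_0)-h(x)\big)\pm\eta. \tag{1}$$

The factor $a$ may depend arbitrarily on the pair. We consider two assumptions: that all items rated at least $\tau$ are anchors, or only that a best item is one. The latter includes the condition $|h-f|\le\rho(\max f-f)$ of Liu et al. (2025), under which a best item is a $(\frac{1+\rho}{1-\rho},0)$-anchor of $h/(1-\rho)$.

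### 2.2 On-line updates

The algorithm has two parameters: an odd degree $p$, and a step $\epsilon$ with $1/\epsilon$ an integer. For $v$ in the grid $\{0,\epsilon,\dots,1\}$, let $\lambda_v(u)=(1-|u-v|/\epsilon)_+$. These functions sum to one on $[0,1]$.

Let $\Phi_p$ and $H_p$ be the feature map and Hilbert space of the kernel $((1+K)/2)^p$. Set
$$\Psi(x,u)=\big(\lambda_v(u)\,\Phi_p(x)\big)_v,\qquad\text{so that }\|\Psi(x,u)\|\le1 .$$
Starting from $W_0=0$, do the following for $t=1,\dots,m$.

1. For each $x$, let $g_t(x)$ be the smallest $u\in[0,1]$ with $\langle W_{t-1},\Psi(x,u)\rangle\le0$, or $1$ if there is none.
2. Set $W_t=W_{t-1}+(y_t-g_t(x_t))\,\Psi(x_t,g_t(x_t))$.

The final score $\widehat g(x)$ is a median of $g_1(x),\dots,g_m(x)$. It need not belong to $H$. The inner product in step 1 is a kernel expansion that is piecewise linear in $u$. Training and scoring therefore take a number of operations and kernel evaluations polynomial in $m$, $p$ and $1/\epsilon$.

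The next lemma is the standard guarantee of defensive forecasting.

**Lemma 1.** *Let $G=g_T(x)$, where $x$ is a fresh item and $T$ is an independent uniform index in $\{1,\dots,m\}$. For any fixed functions $q_v\in H_p$,*
$$\sum_v\mathrm E\big[\lambda_v(G)\,(f(x)-G)\,q_v(x)\big]\le\Big(\frac1m\sum_v\|q_v\|^2\Big)^{1/2}.$$

*Proof.* For all $x$ and all $y\in[0,1]$,
$$(y-g_t(x))\,\langle W_{t-1},\Psi(x,g_t(x))\rangle\le0. \tag{2}$$
Indeed, by continuity the inner product is zero unless it is negative with $g_t(x)=0$, or positive with $g_t(x)=1$. Hence $\|W_t\|^2\le\|W_{t-1}\|^2+1$, and $\|W_m\|\le\sqrt m$.

Since $g_t$ depends only on the first $t-1$ examples, $\mathrm E[W_m]/m=\mathrm E[(f(x)-G)\Psi(x,G)]$. Take the inner product with $(q_v)_v$. □

## 3 Guarantees at the top

Fix $h\in H$ with $\|h\|\le B$, where $B\ge1$. Fix also $D$ and $\eta$, and put $\nu=\eta+\epsilon$. In this section, "anchor" means $(D,\eta)$-anchor of $h$.

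The idea is to look at the items that receive a score near $v$. Among them, $h$ determines the sign of the residual, except on one interval. The items that must not receive this score lie outside the interval, at a distance of order at least $1/D$ times its length. A Chebyshev polynomial in $h$ detects them even when they are rare.

### 3.1 A polynomial test

**Definition 2.** *A set $E\subseteq X$ is exposed at $v$ if it is empty, or if there are $\chi\in\{-1,1\}$, $h_0\in[-2B,2B]$ and $w\ge\epsilon/(3D)$ with the following property. For all $x$ and all $u\in[v-\epsilon,v+\epsilon]$, the quantities $s=\chi(h(x)-h_0)$ and $e=\chi(f(x)-u)$ satisfy:*

- *(E1) if $s\le w$, then $e\le0$;*
- *(E2) if $s\ge3Dw$, then $e\ge0$;*
- *(E3) if $w<s<3Dw$, then $|e|\le6Dw$;*
- *(E4) if $x\in E$, then $s\le0$ and $e\le-w$.*

A subset of an exposed set is exposed.

**Lemma 2.** *If $E$ is exposed at $v$, there is $q\in H_p$ with $\|q\|\le(3D/\epsilon)(34B/\epsilon)^p$ such that, for all $x$ and all $u\in[v-\epsilon,v+\epsilon]$,*
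$$(f(x)-u)\,q(x)\ \ge\ \tfrac12\exp(p/\sqrt D)\,1_E(x)-6D .$$

*Proof.* If $E$ is empty, take $q=0$. Otherwise, let $T_p$ be the Chebyshev polynomial of degree $p$, and set
$$z=\frac{2s-(3D+1)w}{(3D-1)w},\qquad q=\frac{\chi\,T_p(z)}w .$$
Then $(f-u)q=eT_p(z)/w$. Since $p$ is odd, (E1) and (E2) make this nonnegative when $|z|\ge1$. By (E3), it is at least $-6D$ when $|z|<1$. By (E4), on $E$ it is at least
$$T_p\Big(\frac{3D+1}{3D-1}\Big)\ge\frac12\Big(\frac{\sqrt{3D}+1}{\sqrt{3D}-1}\Big)^p\ge\frac12\exp\Big(\frac{2p}{\sqrt{3D}}\Big)\ge\frac12\exp\Big(\frac p{\sqrt D}\Big).$$

To bound the norm, write $T_p(z)=2^{p-1}\prod_i(z-z_i)$ with $|z_i|\le1$. Each factor has the form $\alpha+\beta h$, with $|\beta|\le3/\epsilon$ and $|\alpha|\le6B/\epsilon+3$. Its norm in $H_1$ is at most $\sqrt2(|\alpha|+|\beta|B)\le17B/\epsilon$. The norm in $H_p$ of a product of $p$ elements of $H_1$ is at most the product of their norms. Finally, $1/w\le3D/\epsilon$. □

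### 3.2 Badly scored items are exposed

We first treat the items for which the score $v$ is too low.

**Lemma 3.** *If $x_0$ is an anchor and $d=f(x_0)-v\ge4\nu$, then $\{x:h(x_0)-h(x)\le d/4\}$ is exposed at $v$.*

*Proof.* Take $\chi=-1$, $h_0=h(x_0)-d/4$ and $w=d/2$. The set in question is $\{s\le0\}$. By (1) and $\nu\le d/4$,
$$e=a\,(s+d/4)-d\pm d/4,\qquad a\in[1/D,1].$$
Thus $s\le0$ gives $e\le-d/2$, $s\le d/2$ gives $e\le0$, and $s\ge3Dd/2$ gives $e\ge0$. For $d/2<s<3Dd/2$, we have $-5d/4\le e\le3Dd/2$, which gives (E3). □

We next treat the items for which the score $v$ is too high.

**Lemma 4.**

*(a) If every item with $f\ge\tau$ is an anchor, then $E=\{x:f(x)\vee\tau<v-4\nu\}$ is exposed at $v$.*

*(b) If $f$ attains its maximum $f^*$ at an anchor $x^*$, and $L=D((f^*-v)_++\nu)$, then $E=\{x:f^*-f(x)\ge3L\}$ is exposed at $v$.*

*Proof.* Assume $E$ is nonempty, and take $\chi=1$, so that $e=f(x)-u$. Nonemptiness gives $4\nu<1$ in (a) and $3L\le1$ in (b). Hence every $h_0$ chosen below lies in $[-2B,2B]$.

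Let $U=\{x:f(x)>v-\epsilon\}$. If $U$ is empty, then $e\le0$ everywhere and $e\le-\epsilon$ on $E$, so we may take $h_0=B$ and $w=\epsilon$. From now on, assume $U$ is nonempty.

(a) Since $v>\tau+4\nu$, all items of $U$ are anchors. Let $\alpha=\inf_Uh$. Items with $h<\alpha$ are outside $U$, and so have $e\le0$.

For $x\in E$ and $x'\in U$, we have $f(x')-f(x)>4\nu-\epsilon$, and (1) gives $h(x')-h(x)>3\nu$. Therefore
$$h\le\alpha-3\nu\quad\text{and}\quad e\le-3\nu\qquad\text{on }E. \tag{3}$$
Choose $x_0\in U$ with $h(x_0)\le\alpha+\epsilon$, and let $d=f(x_0)-v>-\epsilon$. By (1), for all $x$,
$$e=d+a\,(h(x)-h(x_0))\pm\nu. \tag{4}$$

Suppose first that $d\le4\nu$. Take $h_0=\alpha-3\nu$ and $w=2\nu$. Then (E1) holds, and (E4) follows from (3). Moreover, $h(x)-h(x_0)\in[s-4\nu,s-3\nu]$. For $s\ge6D\nu$, (4) gives $e\ge-2\nu+(6D-4)\nu/D\ge0$. For $2\nu<s<6D\nu$, it gives $-4\nu\le e\le(6D+2)\nu$. This proves (E2) and (E3).

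Suppose now that $d>4\nu$. By (4), any item with $h\ge\alpha-\nu$ has $e>0$ for every admissible $u$. Such an item lies in $U$, and so has $h\ge\alpha$. Thus $h$ takes no value in $[\alpha-\nu,\alpha)$. Take $h_0=\alpha-\nu$ and $w=\nu/(3D)$. Then (E3) is vacuous, and the other three conditions hold.

(b) Let $d=f^*-v$, which exceeds $-\epsilon$ because $U$ is nonempty. Let $b=h(x^*)-h(x)$. By (1),
$$f^*-f(x)=ab\pm\eta,\qquad e=d-ab\pm\nu .$$
Take $h_0=h(x^*)-2L$ and $w=L$, so that $s=2L-b$.

If $s\le w$, then $ab\ge L/D\ge d+\nu$, which gives (E1). Since $f\le f^*$, we always have $b\ge-D\eta>-L$, so (E2) is vacuous. If $s>w$, then $|b|<L$ and $|e|\le|d|+L+\nu\le3L$, which gives (E3). On $E$, we have $b\ge2L$ and $e\le d+\epsilon-3L\le-w$, which gives (E4). □

### 3.3 Ranking bounds

**Theorem 1.** *Let $P$ be any distribution on $X\times[0,1]$. Let $h\in H$ have norm at most $B$, with $B\ge1$, and let $m\ge(34B/\epsilon)^{2p+3}$. Put $\nu=\eta+\epsilon$. Each conclusion below holds with probability at least $1-72D\exp(-p/\sqrt D)$ over the sample and a fresh item $x$.*

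*(a) If every item with $f\ge\tau$ is a $(D,\eta)$-anchor of $h$, then*
$$|\widehat g(x)\vee\tau-f(x)\vee\tau|\le5\nu .$$

*(b) If $f$ attains its maximum $f^*$ at a $(D,\eta)$-anchor of $h$, then*
$$\frac1{7D}\le\frac{(f^*-\widehat g(x))_++\nu}{f^*-f(x)+\nu}\le7D .$$

*Proof.* Call a score $u$ *bad* for $x$ if the conclusion fails with $u$ in place of $\widehat g(x)$. We claim that, for each grid point $v$, the items having a bad score within $\epsilon$ of $v$ are covered by two sets exposed at $v$.

In case (a), such an item lies in the set of Lemma 4(a) or in $E=\{f>v\vee\tau+4\nu\}$. If $E$ is nonempty, choose $x_0\in E$ with $h(x_0)\le\inf_Eh+\epsilon$. Lemma 3 applied to $x_0$ shows that $E$ is exposed.

In case (b), put $\gamma=f^*-f(x)$ and $d=f^*-v$. If the ratio is below $1/(7D)$, then
$$\gamma>7D(f^*-u)_++6D\nu\ge3D(d_++\nu),$$
so $x$ lies in the set of Lemma 4(b). If the ratio exceeds $7D$, then $d\ge4D(\gamma+\nu)\ge4\nu$. By (1), $h(x^*)-h(x)\le D(\gamma+\eta)\le d/4$, so Lemma 3 applies with $x_0=x^*$. This proves the claim.

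Let $q_v$ be the sum of the two functions supplied by Lemma 2. Recall that $\sum_v\lambda_v(G)=1$, and that $\lambda_v(G)>0$ only if $|G-v|<\epsilon$. There are at most $2/\epsilon$ grid points, so Lemma 1 gives
$$\tfrac12\exp(p/\sqrt D)\Pr[G\text{ is bad for }x]-12D\ \le\ \sqrt{\frac2{\epsilon m}}\;\frac{6D}\epsilon\Big(\frac{34B}\epsilon\Big)^p\ \le\ 6D .$$
Hence $G$ is bad with probability at most $36D\exp(-p/\sqrt D)$.

The scores that are not bad for $x$ form an interval. So if the median is bad, at least half of the $g_t(x)$ are bad. Markov's inequality completes the proof. □

The algorithm does not use $\tau$ or $\eta$. One run thus serves every depth of the list at which a suitable $h$ exists. In case (a), the scores above $\tau$ recover the true magnitudes to additive accuracy, although $h$ distorts them.

**Corollary 1.** *Let $p$ be the smallest odd integer with $p\ge\sqrt D\log(72nD/\delta)$, and let $m$ be as in Theorem 1. Sort $n$ fresh items by decreasing $\widehat g$. The following hold with probability at least $1-\delta$.*

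*(a) Under assumption (a), $x$ precedes $x'$ whenever $f(x)>f(x')\vee\tau+10\nu$.*

*(b) Under assumption (b), for every $i$, the item $x$ in position $i$ satisfies $f^*-f(x)\le49D^2(f^*-f_{(i)}+\nu)$, where $f_{(i)}$ is the $i$th largest expected rating in the list.*

*Proof.* By a union bound, Theorem 1 holds for all $n$ items. In (a), it gives $\widehat g(x)\vee\tau>\widehat g(x')\vee\tau$. In (b), one of the $i$ truly best items has a score at most $\widehat g(x)$. Apply the upper bound of Theorem 1(b) to that item and the lower bound to $x$. □

## 4 Lower bounds

### 4.1 Statistical queries

We use the model of Kearns (1998). To include pairwise and listwise costs, queries may take several examples, as in Feldman and Ghazi (2017). To include kernel methods, they may be vector-valued.

A *query of arity $\ell$* is a measurable map from $\ell$-tuples of examples to the unit ball of a separable Hilbert space. The oracle may return any vector within distance $\zeta$ of its expectation under $P^\ell$. An algorithm that makes $Q$ queries has *cost* $Q/\zeta^2$. It uses $R$ *rounds* if its queries come in $R$ batches, each chosen from the answers to earlier batches. Its output may be any rule that selects one item from a list of $n$ i.i.d. items.

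Our algorithm fits this model. Replace the increment in step 2 by the oracle's estimate of its expectation, with $\zeta=1/m$. By (2) and $\|W_{t-1}\|\le2m$, each step increases $\|W_t\|^2$ by at most $8$. Lemma 1 then holds with an extra factor $4$, which is offset by multiplying $m$ by $16$. The cost is $O(m^3)$.

In the rest of this section, $N\to\infty$ with all other parameters fixed, and implied constants may depend on these parameters. Items lie in $\mathbb R^{N'}$, where $N'$ is a fixed multiple of $N$. We take
$$X=\{x:|x|^2\le2N'\},\qquad K(x,x')=\big(x\cdot x'/(2N')\big)^2 .$$
A quadratic form whose matrix has bounded Frobenius norm then has norm $O(N)$ in $H$.

We describe distributions on $\mathbb R^{N'}$ with bounded density relative to the standard Gaussian, and condition them on $X$. Conditioning changes all expectations below by $\exp(-\Omega(N))$. This is absorbed in the error terms, and we do not mention it again.

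### 4.2 Hiding the top items

Fix integers $k,r\ge1$. Let $\Gamma$ be the distribution with density $t^re^{-t}/r!$ on $[0,\infty)$. For $0<c\le1/10$, define
$$t_-=\frac{(\sqrt{k+r}-\sqrt k)^2}{1+2c},\qquad t_+=\frac{(\sqrt{k+r}+\sqrt k)^2}{1-2c}.$$

**Lemma 5.** *Let $0<\mu\le c^2/\binom{k+r}{k-1}$. For every sufficiently small $\xi>0$, there are a bounded probability density $A$ relative to $\Gamma$ and a function $\psi$ such that:*

1. *$A$ vanishes outside $[0,\xi]\cup[t_-,t_+]$ and gives mass $\mu$ to $[0,\xi]$;*
2. *$\psi=1$ on $[0,\xi]$, and $-\frac c{1-c}\le\psi\le\frac c{1+c}$ elsewhere;*
3. *$A-1$ and $\psi A$ are orthogonal in $L^2(\Gamma)$ to all polynomials of degree less than $2k$.*

*Proof.* The orthonormal Laguerre polynomials $P_i$ of $\Gamma$ satisfy $P_i(0)^2=\binom{i+r}i$. In their basis, multiplication by $t$ is tridiagonal, with diagonal entries $2i+r+1$ and entries $\sqrt{i(i+r)}$ in positions $(i,i-1)$ and $(i-1,i)$ (Szegő, 1975, Chapter 5).

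Its restriction to $0\le i<k$ equals $MM^\top$, where $M$ is bidiagonal with $M_{ii}=\sqrt{i+r+1}$ and $M_{i,i-1}=\sqrt i$. Clearly $\|M\|\le\sqrt{k+r}+\sqrt k$. For a unit vector $u$,
$$u^\top Mu\ge\sum_iu_i^2\big(\sqrt{i+r+1}-\sqrt{i+1}\big)\ge\sqrt{k+r}-\sqrt k,$$
which bounds the smallest singular value of $M$. Hence every nonzero polynomial $q$ of degree less than $k$ satisfies
$$(1+2c)\,t_-\le\frac{\int tq^2\,d\Gamma}{\int q^2\,d\Gamma}\le(1-2c)\,t_+,\qquad q(0)^2\le\binom{k+r}{k-1}\int q^2\,d\Gamma. \tag{5}$$
The second bound is the Cauchy–Schwarz inequality, since $\sum_{i<k}P_i(0)^2=\binom{k+r}{k-1}$.

Put $\beta=\mu/c$, and define
$$\Lambda_+(q)=\int q\,d\Gamma+\beta q(0),\qquad\Lambda_-(q)=\int q\,d\Gamma-\beta q(0).$$
Let $\Lambda$ be either functional. By (5), $\Lambda(q^2)/\int q^2d\Gamma\in[1-c,1+c]$ in degrees less than $k$. Being positive definite there, $\Lambda$ has a Gaussian quadrature: $k$ distinct nodes with positive weights, exact in degrees less than $2k$. Each node equals $\Lambda(tq^2)/\Lambda(q^2)$ for its Lagrange polynomial $q$. By (5), the nodes lie in the open interval $(t_-,t_+)$.

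Consider the convex cone of moment vectors, up to degree $2k-1$, of bounded nonnegative densities on $[t_-,t_+]$. The moment vector of $\Lambda$ lies in its interior. Otherwise, separation would give a nonzero polynomial $q$ of degree less than $2k$, nonnegative on the interval, with $\Lambda(q)\le0$. This polynomial would have a double zero at each of the $k$ nodes, which is impossible.

Let $A_0=1_{[0,\xi]}/\Gamma([0,\xi])$. As $\xi\to0$, its moments tend to those of a unit mass at $0$. So for small $\xi$ there are bounded nonnegative densities $A_+$ and $A_-$ on $[t_-,t_+]$ with the same moments, in degrees less than $2k$, as $1+\beta A_0$ and $1-\beta A_0$ respectively. Define
$$A=\mu A_0+\tfrac{1+c}2A_-+\tfrac{1-c}2A_+,\qquad\psi A=\mu A_0+\tfrac c2(A_--A_+),$$
with $\psi=0$ where $A=0$. The three properties follow, using $c\beta=\mu$. □

Let $V$ be a uniformly random $N\times(2r+2)$ matrix with orthonormal columns, and let $t_V(z)=|V^\top z|^2/2$. For standard Gaussian $z\in\mathbb R^N$, the variable $t_V(z)$ has law $\Gamma$. Averaging over rotations shows that $A-1$ and $\psi A$, as functions of $V^\top z$, are orthogonal to all polynomials of degree less than $4k$.

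The next lemma is a form of the standard hidden-subspace estimate.

**Lemma 6.** *Let $Q_V$ and $Q'_V$ be distributions of a pair $(z,\omega)$, with densities $G(V^\top z,\omega)$ and $G'(V^\top z,\omega)$ relative to the product of the standard Gaussian and a fixed probability measure. Suppose that $G$ and $G'$ are bounded by $M$. Suppose also that, for every $\omega$, the function $(G-G')(\cdot,\omega)$ is orthogonal to all polynomials of degree less than $j$. Then every query $\phi$ of arity $\ell$ that does not depend on $V$ satisfies*
$$\mathrm E_V\big\|\mathrm E_{Q_V^\ell}\phi-\mathrm E_{(Q'_V)^\ell}\phi\big\|^2=O(N^{-j/2}),$$
*with a constant depending only on $M$, $\ell$, $j$ and $r$.*

*Proof.* Let $\Delta_V$ be the difference of the two $\ell$-fold product densities. By telescoping, its Hermite expansion in the Gaussian variables has no term of degree less than $j$. For two frames $V,V'$, the components of degree $i$ pair through the $i$th tensor power of $I_\ell\otimes V^\top V'$. Therefore
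$$|\langle\Delta_V,\Delta_{V'}\rangle|\le M^{2\ell}\,\|V^\top V'\|^j .$$

For independent frames, each entry of $V^\top V'$ is distributed as a coordinate of a random unit vector. So $\mathrm E\|V^\top V'\|^{2j}=O(N^{-j})$. The operator $\mathrm E_V[\Delta_V\otimes\Delta_V]$ thus has squared Hilbert–Schmidt norm $\mathrm E\langle\Delta_V,\Delta_{V'}\rangle^2=O(N^{-j})$.

For scalar $\phi$, this gives $\mathrm E_V\langle\phi,\Delta_V\rangle^2\le O(N^{-j/2})\|\phi\|_{L^2}^2$. For vector-valued $\phi$, sum over coordinates. □

**Lemma 7.** *Let an item consist of a block $z$ with density $A(t_V(z))$, and possibly of independent further coordinates whose law does not depend on $V$. Any selection rule that does not depend on $V$ picks an item with $t_V(z)\le\xi$ with probability $\mu+O(N^{-1/4})$, on average over $V$.*

*Proof.* Attach to each item the flag $1\{t_V(z)\le\xi\}$. Compare this with the distribution in which $z$ is standard Gaussian and the flag is an independent Bernoulli variable of mean $\mu$. Under the latter, the selected item is flagged with probability exactly $\mu$. Apply Lemma 6 with $j=1$ and $\ell=n$, taking $\omega$ to be the flag and the further coordinates. □

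### 4.3 Dependence on the distortion and the list length

**Theorem 2.** *For every $D>1$ there are $c_D>0$ and $n_D$ such that the following holds for all $n\ge n_D$, $\eta>0$ and $\ell\ge1$. There are an integer $k\ge c_D\log n$ and distributions $P_V$ with binary ratings such that:*

1. *a fraction $1/n+o(1)$ of the items, the top items, have $f=1$, and all others have $f\le0.55$;*
2. *all top items are $(D,\eta)$-anchors of one function of norm $O(N)$;*
3. *for every algorithm with queries of arity $\ell$ and cost $o(N^{2k})$, there is an oracle under which it selects a top item with probability at most $1/n+o(1)$, on average over $V$.*

*For $D\ge72$, one can take $n_D=D^3$ and $c_D=\sqrt D/(68\log D)$.*

*Proof.* Suppose first that $k$, $r$ and $c$ satisfy
$$D\ge(1+10c)\,\frac{(\sqrt{k+r}+\sqrt k)^4}{r^2},\qquad n\ge\frac1{c^2}\binom{k+r}{k-1}. \tag{6}$$
Apply Lemma 5 with $\mu=1/n$. Let $x\in\mathbb R^N$ have density $A(t_V(x))$, and set
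$$f=\frac{1+\psi(t_V)}2,\qquad h=-\kappa\,t_V,\qquad\kappa=\frac1{2(1-c)t_-}.$$
The top items are those with $t_V\le\xi$. Property 1 follows.

For any other item $x$, we have $\frac1{2(1+c)}\le1-f(x)\le\frac1{2(1-c)}$. Thus $a=(1-f(x))/(\kappa t_V(x))$ satisfies
$$1\ge a\ge\frac{(1-c)\,t_-}{(1+c)\,t_+}\ge\frac1D .$$
The last step uses (6) and $\frac{(1+c)(1+2c)}{(1-c)(1-2c)}\le1+10c$. With this $a$, and with $a=1$ when $x$ is a top item, (1) holds at every top item with slack $\kappa\xi$. Taking $\xi$ small gives property 2.

Let $P_0$ have Gaussian items and independent fair binary ratings. Relative to $P_0$, the density of $P_V$ is $A+(2y-1)\psi A$. So Lemma 6 applies with $j=4k$.

Run the algorithm on the exact answers for $P_0$. Its queries and its output are then independent of $V$. By Markov's inequality and a union bound, all these answers are valid for $P_V$, except with probability $O(N^{-2k}Q/\zeta^2)=o(1)$. Let the oracle for $P_V$ give the answer for $P_0$ whenever it is valid. Lemma 7 then yields property 3.

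It remains to satisfy (6). For $D\ge72$ and $n\ge D^3$, take
$$c=\tfrac1{10},\qquad i=\big\lfloor\sqrt{D/72}\big\rfloor,\qquad r=\Big\lfloor\frac{\log(n/100)}{\log D}\Big\rfloor,\qquad k=ir .$$
Then $(\sqrt{k+r}+\sqrt k)^2\le4k+2r\le6ir$, which gives the first condition. For the second,
$$\binom{k+r}{k-1}=\binom{k+r}{r+1}\le\big(e(i+1)\big)^{r+1}\le D^{(r+1)/2}\le D^r\le\frac n{100}.$$
Since $i\ge\sqrt D/17$ and $r\ge\log n/(4\log D)$, we obtain the stated $c_D$.

For general $D>1$, let $\gamma=\min(D-1,1)$, and take
$$c=\frac\gamma{30},\qquad k=\Big\lfloor\frac{\log(c^2n)}{\log(400/\gamma^2)}\Big\rfloor,\qquad r=k\Big\lceil\frac{144}{\gamma^2}\Big\rceil .$$
The right side of the first condition is at most $(1+\gamma/3)\exp(4\sqrt{k/r})\le(1+\gamma/3)(1+\gamma/2)\le D$. Also,
$$\binom{k+r}{k-1}\le\big(e(1+r/k)\big)^k\le(400/\gamma^2)^k\le c^2n .$$
For large $n$, this $k$ is at least a constant multiple of $\log n$. □

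Below this cost, an algorithm does no better than a random choice. In contrast, Corollary 1(a), with $\tau=0.6$, $\eta=\epsilon=0.01$ and $\delta=0.1$, selects a top item with probability more than $1/2$ at cost $N^{O(\sqrt D\log(nD))}$.

The barrier is computational. The top items form a sublevel set of a quadratic form, and such sets have VC dimension $O(N^2)$. Maximizing the empirical mean of $(y-3/4)1_E(x)$ over these sets $E$ therefore finds the top items, to any fixed accuracy, from $O(N^2)$ examples.

### 4.4 Convex formulations

By a *regularized convex formulation* we mean an objective
$$F_P(\theta)=\|\theta\|^2+C\,\mathrm E_{P^\ell}\big[\mathcal L(\theta;(x_1,y_1),\dots,(x_\ell,y_\ell))\big]$$
on a separable Hilbert space. The cost $\mathcal L$ is measurable, bounded at $\theta=0$, and convex and $\sigma$-Lipschitz in $\theta$. Items are scored by $\langle\theta,\Phi(x)\rangle$, for an arbitrary feature map with $\|\Phi\|\le1$.

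This includes the regularization algorithms of Cortes et al. (2007), with any bounded kernel and any convex admissible cost. All the ingredients except $\ell$ may depend on $N$, but none may depend on $V$. The next result holds even with unlimited data and exact minimization.

**Corollary 2.** *In the setting of Theorem 2, let $\theta_V$ minimize $F_{P_V}$. Let $\rho>0$ be a margin, possibly depending on $N$, with $C\sigma/\rho=o(N^k)$. On average over $V$, the probability that $\theta_V$ scores some top item of the list at least $\rho$ above all its non-top items is at most $1/n+o(1)$.*

*Proof.* Let $\theta_0$ minimize $F_{P_0}$. For convex Lipschitz integrands on a separable space, each subgradient of the expectation is the expectation of a measurable choice of subgradients (Clarke, 1983, Theorem 2.7.2). So there is such a choice $\phi$ at $\theta_0$, with $\|\phi\|\le\sigma$ and $2\theta_0+C\,\mathrm E_{P_0^\ell}\phi=0$.

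Then $C(\mathrm E_{P_V^\ell}\phi-\mathrm E_{P_0^\ell}\phi)$ is a subgradient of $F_{P_V}$ at $\theta_0$. By strong convexity, $\|\theta_V-\theta_0\|$ is at most half its norm. Lemma 6 gives
$$\mathrm E\|\theta_V-\theta_0\|=O(C\sigma N^{-k})=o(\rho).$$
When $\|\theta_V-\theta_0\|<\rho/2$, the event in the statement implies that $\theta_0$ ranks a top item first. Since $\theta_0$ does not depend on $V$, Lemma 7 applies. □

Because $k$ grows with $n$, no polynomial bound on $C\sigma/\rho$ in terms of $N$ and $n$ can suffice, for any $D>1$.

### 4.5 Number of rounds

MPRank has a quadratic objective, whatever the kernel and whatever bounded weights are given to the pairs. This objective depends on the data only through two vector-valued expectations, so in the statistical query model it uses one round. A cascade that chooses new weights from the previous solution uses one round per stage. The next theorem shows that many stages are needed.

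**Theorem 3.** *Let $R,\ell\ge1$, $\eta>0$ and $n\ge25^{2R+2}$, and put $k=\lfloor n^{1/(2R+2)}/25\rfloor$. There is a random distribution with binary ratings such that:*

1. *a fraction $1/n+o(1)$ of the items, the top items, have $f\ge1-\min(\eta,1/n)$, and all others have $f\le1-4/n$;*
2. *all top items are $(5/4,\eta)$-anchors of one function of norm $O(N)$;*
3. *for every $R$-round algorithm with queries of arity $\ell$ and cost $o(N^{2k})$, there is an oracle under which it selects a top item with probability at most $n^{-1/(R+1)}+o(1)$.*

*Proof.* Apply Lemma 5 with $r=1$, $c=1/10$ and $\mu=n^{-1/(R+1)}\le1/(625k^2)$. Here $t_+/t_-\le54k^2$, so $t_-/t_+\ge10\mu$.

Draw independent frames $V_1,\dots,V_{R+1}$. An item consists of independent blocks $z_1,\dots,z_{R+1}$, where $z_j$ has density $A(t_j)$ and $t_j=t_{V_j}(z_j)$. The top items are those with $t_j\le\xi$ for all $j$. They have probability $\mu^{R+1}=1/n$. Define
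$$F=\sum_{j=1}^{R+1}\mu^{j-1}\,\psi(t_1)\cdots\psi(t_{j-1})\,\frac{t_j}{t_+},\qquad U=\sum_{j=1}^{R+1}\mu^{j-1}\,\frac{t_j}{t_+},$$
and set $f=1-F/2$ and $h=-U/2$. The function $h$ is a quadratic form of norm $O(N)$.

On top items, $0\le F=U\le2\xi/t_+$. For any other item, let $j$ be the first index with $t_j\ge t_-$. The first $j$ terms of $F$ and $U$ coincide, and their sum $S$ is at least $10\mu^j$. In each of $F$ and $U$, the remaining terms have total absolute value at most $\mu^j/(1-\mu)\le S/9$. Hence
$$\tfrac45U\le F\le U\le2,\qquad F\ge\tfrac89S\ge8/n .$$
For small $\xi$, this proves property 1. It also proves property 2, with $a=F(x)/U(x)$ for non-top items $x$ and $a=1$ for top items.

For property 3, let $P$ be the distribution just defined. Let $P'_j$ be obtained from $P$ by keeping only the first $j$ terms of $F$. The argument above shows that its expected ratings also lie in $[0,1]$. Let $P_j$ be obtained from $P'_j$ by making the blocks $z_{j+1},\dots,z_{R+1}$ standard Gaussian. Then $P_j$ depends only on $V_1,\dots,V_j$.

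Answer the queries of round $j$ by their expectations under $P_j$. By induction, these queries depend only on $V_1,\dots,V_{j-1}$ and the randomness of the algorithm. We compare their expectations under $P$ and $P_j$ in two steps.

- The densities of $P$ and $P'_j$ differ by $\psi(t_j)A(t_j)$ times a function of the other blocks and the rating. Condition on all frames but $V_j$, and apply Lemma 6.
- Pass from $P'_j$ to $P_j$ one block at a time. Changing block $i>j$ changes the density by $A(t_i)-1$ times a function of the other variables. Condition on all frames but $V_i$, and apply Lemma 6 again.

Each answer therefore has mean squared error $O(N^{-2k})$ relative to $P$. As in Theorem 2, all answers are valid with probability $1-o(1)$. The resulting selection rule does not depend on $V_{R+1}$. By Lemma 7, it selects an item with $t_{R+1}\le\xi$ with probability $\mu+o(1)$. □

Take $\eta=\epsilon=1/(20n)$ and $\tau=1-3/n$. Corollary 1(a) then solves these instances with probability more than $1/2$, at cost $N^{O(\log n)}$. Any statistical query algorithm whose exponent is polylogarithmic in $n$ must use $\Omega(\log n/\log\log n)$ rounds.

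## 5 Conclusion

When some hypothesis preserves the magnitudes of the preferences at the top within a constant factor, the top can be learned in quasi-polynomial time under any distribution. In the statistical query model, this cost cannot be made polynomial. For long lists its exponent grows as the square root of the distortion, up to a logarithmic factor, and attaining it requires many adaptive stages. Regularized convex formulations with polynomially bounded parameters cannot always separate the top by an inverse-polynomial margin.

These results identify worst-case exponents, and the sample sizes in Theorem 1 are not practical. Three questions remain open: whether the factor $\log D$ between the bounds can be removed, whether a single convex problem with quasi-polynomial parameters can match Theorem 1, and what is possible when condition (1) fails on a small fraction of the items.

## Bibliography

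Agarwal, S. (2011). The infinite push: A new support vector ranking algorithm that directly optimizes accuracy at the absolute top of the list. *Proceedings of SDM 2011*.

Amortila, P., Cao, T., & Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.

Boyd, S., Cortes, C., Mohri, M., & Radovanovic, A. (2012). Accuracy at the top. *NIPS 2012*.

Calauzènes, C., Usunier, N., & Gallinari, P. (2012). On the (non-)existence of convex, calibrated surrogate losses for ranking. *NIPS 2012*.

Chen, S., Koehler, F., Moitra, A., & Yau, M. (2020). Classification under misspecification: Halfspaces, generalized linear models, and evolvability. *NeurIPS 2020*.

Clarke, F. H. (1983). *Optimization and nonsmooth analysis*. Wiley.

Cortes, C., Mohri, M., & Rastogi, A. (2007). An alternative ranking problem for search engines. *Proceedings of WEA 2007*.

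Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS 2017*.

Diakonikolas, I., Kontonis, V., Tzamos, C., & Zarifis, N. (2020). Learning halfspaces with Tsybakov noise. arXiv:2006.06467.

Dwork, C., Hays, C., Immorlica, N., Perdomo, J. C., & Tankala, P. (2024). From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs. arXiv:2411.17582.

Feldman, V., & Ghazi, B. (2017). On the power of learning from k-wise queries. *Proceedings of ITCS 2017*.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., & Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *Proceedings of ICML 2018*.

Kalai, A. T., & Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. *Proceedings of COLT 2009*.

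Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., & Smith, A. (2011). What can we learn privately? *SIAM Journal on Computing*, *40*, 793–826.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, *45*, 983–1006.

Liu, C., Qiao, D., Yin, M., Bogunovic, I., & Wang, Y.-X. (2025). No-regret linear bandits under gap-adjusted misspecification. arXiv:2501.05361.

Rudin, C. (2009). The P-norm push: A simple convex ranking algorithm that concentrates at the top of the list. *Journal of Machine Learning Research*, *10*, 2233–2271.

Shalev-Shwartz, S., Shamir, O., & Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, *40*, 1623–1646.

Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). American Mathematical Society.

Vovk, V., Takemura, A., & Shafer, G. (2005). Defensive forecasting. *Proceedings of AISTATS 2005*.
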